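# Sharp support guarantees for local push and diffusion methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Push methods approximate personalized PageRank by moving residual mass out of one node at a time, and their output depends on the order of the nodes. Ha, Fountoulakis and Mahoney showed that the support of the lazy push lies between two supports of $\ell_1$-regularized PageRank whose parameters differ by a constant factor. We ask whether this equivalence survives for the full push, which empties the chosen node. We prove two main results. First, for every graph, order and teleportation parameter, all but a $\kappa^{3-\kappa}$ fraction of the volume of the output at threshold $\rho$ lies in the $\ell_1$-regularized support at $\rho/\kappa$, for any $\kappa\ge8$. Second, this rate is optimal up to a factor $1+o(1)$ in the exponent. Exact containment costs a factor $(1+o(1))\log(1/\rho)/\log\log(1/\rho)$, and no order-independent description of push does better. We also show that exact cluster recovery transfers from $\ell_1$-regularized PageRank to every push method at the cost of only a factor two. Finally, we show that for the level sets of the heat kernel the optimal factor is $\Theta(\sqrt{\log(1/\rho)})$.

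**Keywords:** local graph clustering, PageRank, push method, $\ell_1$-regularization, heat kernel.

## 1. Introduction

Many algorithms explore a large graph by placing a unit of mass on a seed node and letting it spread. To stay local, they move mass out of a node only if it holds at least $\rho$ times its degree. From an algorithmic perspective this rule is convenient, since the eligible nodes can be processed in any order. From a statistical perspective it is an obstacle, since the set of nodes returned is not a function of the graph and the parameters alone.

Ha et al. (2021) removed this obstacle for the lazy push (APPR) of Andersen et al. (2006). Write $S(\rho)$ for the support of $\ell_1$-regularized PageRank with teleportation parameter $\alpha$. They proved that, in any order,
$$S(\rho)\subseteq \operatorname{supp}(\text{APPR at }\rho)\subseteq S\big((1-\alpha)\rho/2\big),\tag{1}$$
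and they used (1) to transfer recovery guarantees from the convex program to the algorithm. Their proof needs every pushed node to keep a fixed share of its residual. The *full push* keeps nothing, and it is the version on which current PageRank algorithms are built (Cui et al., 2026; Li et al., 2026).

In this paper, we ask how far along the regularization path one must go to contain the output of such a method. The answer is a factor $\kappa$ for which the output lies in $S(\rho/\kappa)$.

| Method | Factor $\kappa$ |
|---|---|
| Lazy push | any $\kappa>2/(1+\alpha)$ |
| Truncated lazy walk, all times ($\alpha=0$) | any $\kappa>2$ |
| Heat kernel level sets, all times ($\alpha=0$) | $\Theta(\sqrt{\log(1/\rho)})$ |
| Full push, worst case over $\alpha$ and orders | $(1+o(1))\log(1/\rho)/\log\log(1/\rho)$ |

Thus (1) has no constant-factor analogue for the full push that is uniform in $\alpha$. The failure, however, affects very few nodes. Already at $\kappa=8$, less than $1/30000$ of the output volume lies outside $S(\rho/\kappa)$, on every graph.

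### 1.1 Literature review

Push methods were developed by Berkhin (2006) and Andersen et al. (2006, 2007). Other local diffusions include truncated random walks (Spielman and Teng, 2013) and the heat kernel (Chung, 2007; Kloster and Gleich, 2014). Gleich and Mahoney (2014) showed that a push which stops exactly at the threshold solves an $\ell_1$-regularized problem. Fountoulakis et al. (2019) introduced the formulation used here. Recent work has concentrated on running time (Cui et al., 2026; Li et al., 2026). To our knowledge, (1) is the strongest known inclusion between the support of a standard push method and the regularization path.

There is also a related literature on sandpiles. At $\alpha=0$, the regularized problem is the divisible sandpile (Levine and Peres, 2009), or $2$-norm flow diffusion (Fountoulakis et al., 2020). The full push is the splitting rule studied on $\mathbb Z^d$ by Fey and Liu (2011). We borrow two tools from this literature, the least action principle and the charging of leftover mass to edges (see Fey et al., 2010).

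We combine them with an exponential test function, in the spirit of Moser (1961). Our heat kernel argument changes the symmetric part of a probability flux while keeping its net current. This idea comes from the proof of the thermodynamic uncertainty relation (Gingrich et al., 2016). Conforti and Tamanini (2021) study related time dependence for diffusions on manifolds.

### 1.2 Notation

Let $G=(V,E)$ be a finite, connected, unweighted graph with adjacency matrix $A$, degree vector $d$ and degree matrix $D$. We write $\operatorname{Vol}(U)=\sum_{u\in U}d_u$. The seed is $s$, with indicator vector $e_s$. For $\alpha\in[0,1)$ we set
$$\beta=\frac{1-\alpha}{1+\alpha},\qquad M=D-\beta A .$$
The *density* of a vector $r$ at $u$ is $r_u/d_u$. Vector inequalities are entrywise, and logarithms are natural.

## 2. Local diffusions and the regularization path

In this section, we recall the variational problem and define a class of algorithms containing the usual push methods. All proofs are in the appendices.

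### 2.1 Background on $\ell_1$-regularized PageRank

**Definition 1 ($\ell_1$-regularized PageRank).** For $\rho>0$, let
$$\hat y(\rho)=\arg\min_{y\ge0}\Big\{\tfrac12y^\top My-y_s+\rho\|Dy\|_1\Big\},\qquad S(\rho)=\operatorname{supp}\hat y(\rho).$$

For $\alpha>0$, the vector $2\alpha\hat y/(1+\alpha)$ is the one studied by Ha et al. (2021). For $\alpha=0$, the minimizer exists and is unique when $\rho\operatorname{Vol}(V)>1$, and otherwise we put $S(\rho)=V$. The optimality condition is
$$e_s-M\hat y(\rho)\le\rho d,\quad\text{with equality on }S(\rho).\tag{2}$$
The following standard fact implies in particular that $S(\rho)$ grows as $\rho$ decreases.

**Lemma 2 (Least action).** *If $\hat y(\rho)$ is defined, $y\ge0$ and $e_s-My\le\rho d$, then $\hat y(\rho)\le y$.*

### 2.2 Threshold diffusions

**Definition 3 (Threshold diffusion).** A threshold diffusion with threshold $\rho$ and relaxation $\omega\in(0,1]$ starts from $y=0$, $r=e_s$. It performs finitely many operations of two kinds.

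- *Push.* Choose a set of nodes with $r_u\ge\rho d_u$, and amounts $0<a_u\le\omega r_u/d_u$ on that set, with $a_u=0$ elsewhere. Update $y\leftarrow y+a$ and $r\leftarrow r-Ma$.
- *Discard.* Decrease some entries of $r$, keeping them non-negative.

The *reached set* $R$ consists of the nodes with $r_u\ge\rho d_u$ at some moment. The run is *complete* if it never discards and ends with $r_u<\rho d_u$ for all $u$.

Always $\operatorname{supp}y\subseteq R$. For a complete run, Lemma 2 gives
$$S(\rho)\subseteq\operatorname{supp}y=R,\tag{3}$$
so only the upper inclusion is in question. The definition covers the following methods.

- The full push takes $a_u=r_u/d_u$, so $\omega=1$. APPR has $\omega=(1+\alpha)/2$.
- The truncated lazy walk has $\alpha=0$ and $\omega=1/2$. It pushes all eligible nodes at once and discards entries below the threshold. The truncated non-lazy walk has $\omega=1$.
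- The stagewise algorithm of Ha et al. (2021) with step $\eta\le2\alpha\rho/(1+\alpha)$, stopped when all densities are below $\rho$, has $\omega=(1+\alpha)\eta/(2\alpha\rho)$.

Let $\nu=e_s-My$ be the final residual together with everything discarded. Let $E'$ be the set of edges meeting $\operatorname{supp}y$. A full push may leave nothing at a node, but something must remain at one end of every edge of $E'$.

**Lemma 4 (Mass left behind).** *Every threshold diffusion satisfies:*

1. *$\nu\ge0$, and $\nu_u\ge(1-\omega)\rho d_u$ for $u\in\operatorname{supp}y$;*
2. *$\varphi^\top\nu\ge\beta\rho\sum_{uw\in E'}\min(\varphi_u,\varphi_w)$ for every vector $\varphi\ge0$;*
3. *$|E'|\le1/\rho$.*

## 3. Support guarantees for threshold diffusions

### 3.1 Containment with a constant factor

We begin with the case in which laziness or teleportation holds back part of each push.

**Theorem 5 (Constant factor).** *Suppose that $\beta\omega<1$. Every threshold diffusion satisfies $R\subseteq S(\rho/\kappa)$ for all $\kappa>1/(1-\beta\omega)$. For each $\kappa<1/(1-\beta\omega)$, the inclusion fails for some graph and some threshold diffusion with these $\alpha$ and $\omega$.*

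For APPR, this improves the factor $2/(1-\alpha)$ in (1) to anything above $2/(1+\alpha)$. For the stagewise algorithm it gives a finite-step guarantee: the support lies between $S(\rho)$ and $S(\rho')$ whenever $0<\rho'<\rho-(1-\alpha)\eta/(2\alpha)$.

For the full push the factor is $(1+\alpha)/(2\alpha)$. This is weak when $\alpha$ is small, which is the regime used to find clusters of low conductance.

### 3.2 Containment for arbitrary pushes

Our first main result needs neither laziness nor teleportation.

**Theorem 6 (Volume outside the regularized support).** *For every graph, every $\alpha\in[0,1)$, every threshold diffusion and every $\kappa\ge8$,*
$$\operatorname{Vol}\big(R\setminus S(\rho/\kappa)\big)\le\kappa^{3-\kappa}\,\min\{\operatorname{Vol}(\operatorname{supp}y),\,1/\rho\}.$$

Together with (3), this controls the effect of the order. The output of one run at $\rho$ lies in the output of any complete run at $\rho/\kappa$, apart from a $\kappa^{3-\kappa}$ fraction of its volume. Our second main result shows that two orders can really differ this much.

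**Theorem 7 (Dependence on the order).** *Fix $\varepsilon>0$ and let $\kappa$ be sufficiently large. For every $\alpha\in(0,\kappa^{-2}]$ and $\rho\le\kappa^{-(1+\varepsilon)\kappa}$, there is a graph with the following property. Let $y$ be the output of the full push at threshold $\rho$, run with a first-in first-out queue. Then some complete run $y'$ of the full push at threshold $\rho/\kappa$ satisfies*
$$\operatorname{Vol}\big(\operatorname{supp}y\setminus S(\rho/\kappa)\big)\ \ge\ \operatorname{Vol}(\operatorname{supp}y\setminus\operatorname{supp}y')\ \ge\ \kappa^{-(1+\varepsilon)\kappa}/\rho .$$

A set of volume less than one is empty. Solving $\kappa\log\kappa=(1+o(1))\log(1/\rho)$ in the two theorems therefore gives the exact price of containment.

**Corollary 8 (Optimal factor for the full push).** *Let $\kappa^*(\rho)$ be the infimum of all $\kappa$ such that $\operatorname{supp}y\subseteq S(\rho/\kappa)$ for every graph, every $\alpha$ and every run of the full push at threshold $\rho$. As $\rho\to0$,*
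$$\kappa^*(\rho)=(1+o(1))\,\frac{\log(1/\rho)}{\log\log(1/\rho)} .$$

A different regularizer cannot reduce this factor. Suppose that order-independent sets $\Sigma(\rho)$ are contained in the support of every complete run at threshold $\rho$, for all $\rho$. In Theorem 7 we then have $\Sigma(\rho/\kappa)\subseteq\operatorname{supp}y'$, so $\Sigma(\rho/\kappa)$ does not contain $\operatorname{supp}y$. In this worst-case sense, the $\ell_1$ path is an asymptotically optimal description of the full push.

### 3.3 Exact recovery of a target cluster

Corollary 8 suggests that recovery guarantees might be lost in passing to the full push. For exact recovery they are not, because a diffusion cannot cross a long flat stretch of the path.

**Theorem 9 (Exact recovery).** *Suppose that $S(\rho_-)=S(\rho_+)=K\ne\emptyset$ with $\rho_-<\rho_+$. If*
$$\frac1\rho<\frac1{\rho_-}-\frac1{\rho_+},$$
*then every threshold diffusion with threshold $\rho$ has $R\subseteq K$. In particular, if $\rho_+>2\rho_-$, every complete run at threshold $\rho_+$ has support exactly $K$.*

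To prove that APPR recovers the target cluster $K$ in their local random model, Ha et al. (2021, Appendix B.5) work on the event that $K\subseteq S(\rho)$ and $S((1-\alpha)\rho/2)\subseteq K$. The ratio of these parameters exceeds two. On the same event, every complete threshold diffusion therefore recovers $K$ exactly, with no change in assumptions or constants.

### 3.4 Comparison with existing results

The full push is known to explore volume $O(1/\rho)$ regardless of $\alpha$ (see Cui et al., 2026), and Lemma 4(3) is a version of this fact. A volume bound does not say which nodes are explored, so it cannot transfer a false positive guarantee that is small relative to $1/\rho$. Theorem 6 can. For any target $K$, a complete run misses no node of $S(\rho)$, and its false positives have volume at most
$$\operatorname{Vol}(S(\rho/\kappa)\setminus K)+\kappa^{3-\kappa}/\rho .$$
The argument behind (1) uses only the nodewise bound in Lemma 4(1), which is vacuous at $\omega=1$. Theorem 6 rests on the edgewise bound instead.

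## 4. Heat kernel PageRank

The exact heat kernel is not a threshold diffusion, since it also moves mass of low density. Let $P=D^{-1}A$ and $p_t=e^{-t(I-P)}$. The degree-normalized heat kernel score is
$$h_t(v)=p_t(s,v)/d_v=p_t(v,s)/d_s.$$

**Theorem 10 (Heat kernel level sets).** *Let $\alpha=0$ and $0<\rho\le1$. On every graph,*
$$\{v:\ h_t(v)\ge\rho\text{ for some }t\ge0\}\ \subseteq\ S\Big(\frac{\rho}{15\sqrt{\log(e/\rho)}}\Big).$$
*If $15$ is replaced by a small enough absolute constant, the inclusion fails on a sequence of graphs with $\rho\to0$.*

Thus one regularized support contains the thresholded heat kernel clusters for all values of $t$ at once.

## 5. Conclusion

We have determined how closely local diffusions follow the $\ell_1$-regularized PageRank path. Lazy pushes stay within a constant factor. The full push can run ahead by an unbounded factor, but only on a superexponentially small part of its output, and never across a long flat stretch of the path. We have not determined the best constant in Theorem 10. Also, Theorem 5 is optimal for the class of steps of relative size at most $\omega$, and we do not claim optimality for the fixed step of APPR.

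## Appendix A. Some auxiliary lemmas

### A.1 Excess over the regularized solution

**Lemma 11.** *Consider a threshold diffusion, let $\rho'=\rho/\kappa$ be such that $\hat y(\rho')$ is defined, and put $z=(y-\hat y(\rho'))_+/\rho'$. Then $\operatorname{supp}z\subseteq\operatorname{supp}y$, and*
$$(Mz)_u\le d_u-\nu_u/\rho'\qquad\text{if }z_u>0,\tag{4}$$
$$\beta(Az)_v\ge(\kappa-1)d_v\qquad\text{if }v\in R\setminus S(\rho').\tag{5}$$

### A.2 A family of test graphs

For $b\ge2$ and $\ell,c,g\ge1$, define $G(b,\ell,c,g)$ as follows. Take $c$ disjoint complete $b$-ary trees, with roots at level $0$ and leaves at level $\ell$. Join the seed to all $m=cb^\ell$ leaves. Give each leaf $b-1$ private *sinks* and each root $g$ private sinks. A sink is a node whose degree is made as large as needed by attaching pendant nodes.

Roots have degree $b+g$, and all other tree nodes have degree $b+1$. Put
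$$\sigma=\frac{\beta}{m(b+1)},\qquad\theta=\frac{\beta b}{b+1},\qquad T=\sum_{i=0}^{\ell}\beta^i .$$
A full push of the seed gives each leaf density $\sigma$. If all children of a node of degree $b+1$ push the amount $a$, that node gains density $\theta a$.

**Lemma 12.** *In $G(b,\ell,1,1)$, the root is not in $S(\rho_*)$, where*
$$\rho_*=\frac{b+1}{b-1}\cdot\frac{\sigma\beta^\ell}{T}.$$

### A.3 Regularity of the heat kernel in time

**Lemma 13.** *For every node $v$, every $t>0$ and every $\varepsilon\in[0,1/2]$,*
$$h_{(1+\varepsilon)t}(v)\,h_{(1-\varepsilon)t}(v)\ge h_t(v)^{2+64\varepsilon^2}.$$

## Appendix B. Proofs of theorems

When proving an inclusion in $S(\rho')$, we may assume $S(\rho')\ne V$, so that $\hat y(\rho')$ is defined.

### B.1 Proof of Theorem 5

Let $\kappa>1$ and suppose that $v\in R\setminus S(\rho/\kappa)$. By (5), $\beta\max z\ge\kappa-1>0$. At a maximizer of $z$, (4) and Lemma 4(1) give
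$$(1-\beta)\max z\le1-(1-\omega)\kappa.$$
Hence $(1-\beta)(\kappa-1)\le\beta-\beta(1-\omega)\kappa$, which rearranges to
$$\kappa(1-\beta\omega)\le1.\tag{6}$$
This proves the inclusion.

For optimality, take $G(b,\ell,1,1)$, fix $\varepsilon\in(0,1)$, and set
$$\rho=\frac{(1-\varepsilon)\sigma\beta^\ell}{\omega+(1-\omega)T}.$$
Finitely many admissible pushes bring an eligible node down to density exactly $\rho$, and one more brings it to $(1-\omega)\rho$. Bring the seed down to $\rho$, and then levels $\ell,\dots,1$ in turn down to $(1-\omega)\rho$. The density $q_j$ of level $j$ before its turn satisfies
$$q_\ell=\sigma(1-\rho m),\qquad q_{j-1}=\theta\big(q_j-(1-\omega)\rho\big).$$
As $b\to\infty$, we have $\theta\to\beta$ and $\rho m\to0$, so
$$\frac{q_0}{\rho}\to\frac{\omega+(1-\omega)T}{1-\varepsilon}-(1-\omega)(T-1)>1 .$$
For large $b$ we thus have $q_0\ge\rho$, and the recursion gives $q_j\ge\rho$ for all $j$. The schedule is therefore admissible and reaches the root.

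By Lemma 12, the root is outside $S(\rho_*)$, and $\rho/\rho_*\to(1-\varepsilon)T/(\omega+(1-\omega)T)$. This limit tends to $1/(1-\beta\omega)$ as $\ell\to\infty$ and $\varepsilon\to0$. ∎

### B.2 Proof of Theorem 6

Let $B=R\setminus S(\rho/\kappa)$, and assume that it is non-empty. The derivation of (6) applies with $\omega=1$ and any $\beta$, so $\beta\kappa\ge\kappa-1$.

Take $z$ from Lemma 11 and set $\varphi_u=\kappa^{z_u}-1$. This vector is non-negative and vanishes off $\operatorname{supp}z$. Since $\beta\le1$,
$$\varphi^\top Mz\ge\varphi^\top(D-A)z=\sum_{uw\in E'}(z_u-z_w)(\varphi_u-\varphi_w).$$
Multiply (4) by $\varphi_u$, sum over $u$, and apply Lemma 4(2). This gives
$$\sum_{uw\in E'}\Big[(z_u-z_w)(\varphi_u-\varphi_w)+(\kappa-1)\min(\varphi_u,\varphi_w)-\varphi_u-\varphi_w\Big]\le0 .\tag{7}$$
Label each edge so that $\delta=z_u-z_w\ge0$. Its term in (7) then equals $\kappa^{z_u}\Phi(\delta)-(\kappa-3)$, where
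$$\Phi(\delta)=\delta-1+(\kappa-2-\delta)\kappa^{-\delta}.$$

We claim that $\Phi(\delta)\ge1/\log\kappa$. Note that $\log\kappa>2$.

- If $\delta\ge2$, then $\Phi(\delta)\ge\delta(1-\kappa^{-\delta})-1\ge1/2$.
- If $\delta\le2$, then $\kappa-2-\delta\ge\kappa/2$. Writing $x=(\delta-1)\log\kappa$, we get
$$\Phi(\delta)\log\kappa\ge x+\tfrac12(\log\kappa)e^{-x}\ge x+e^{-x}\ge1 .$$

Substituting the claim in (7) yields
$$\sum_ud_u\varphi_u\le2\sum_{uw\in E'}\kappa^{\max(z_u,z_w)}\le2(\kappa-3)(\log\kappa)\,|E'| .$$

For $v\in B$, (5) says that $z$ averages at least $\kappa-1$ over the neighbors of $v$. By Jensen's inequality, $(A\varphi)_v\ge(\kappa^{\kappa-1}-1)d_v$. Summing over $B$ and using $\sum_v(A\varphi)_v=\sum_ud_u\varphi_u$, we obtain
$$\operatorname{Vol}(B)\le\frac{2(\kappa-3)\log\kappa}{\kappa^{\kappa-1}-1}\,|E'|\le\kappa^{3-\kappa}|E'| .$$
Finally, $|E'|\le\operatorname{Vol}(\operatorname{supp}y)$, and $|E'|\le1/\rho$ by Lemma 4(3). ∎

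### B.3 Proof of Theorem 7

The first inequality follows from (3). For the second, take $G(b,\ell,c,g)$ with
$$\ell=\lceil(1+\varepsilon/2)\kappa\rceil,\quad b=\lceil\kappa\log\kappa\rceil,\quad g=\lceil5\kappa\rceil,\quad c=\lfloor\rho_1/\rho\rfloor,\quad\text{where }\rho_1=\frac{\beta\theta^\ell}{b^\ell(b+g)} .$$
All asymptotics are as $\kappa\to\infty$, uniformly in $\alpha$ and $\rho$. We have $1-\theta=O(1/(\kappa\log\kappa))$, so $\theta^\ell\to1$ and $\rho_1=\kappa^{-(1+\varepsilon/2+o(1))\kappa}$. Consequently
$$c\to\infty,\qquad c\ge\kappa^{-(1+\varepsilon)\kappa}/\rho,\qquad\sigma=(1+o(1))\rho .$$
It suffices to show that the first run pushes all $c$ roots and the second pushes none.

*The queue at threshold $\rho$.* We claim that, for $1\le j\le\ell$, all nodes of level $j$ are in the queue with density at least $\sigma\theta^{\ell-j}$ before any of them is pushed. These densities are at least $\rho_1/c\ge\rho$.

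The claim holds for $j=\ell$ after the seed is pushed. Suppose that it holds for $j+1$. Level $j$ has no mass until a node of level $j+1$ is pushed, so its nodes enter the queue behind all of level $j+1$. The first pushes of that level give every node of level $j$ density at least $\sigma\theta^{\ell-j}$, proving the claim.

In the same way, each root receives density at least $\sigma\theta^\ell(b+1)/(b+g)=\rho_1/c\ge\rho$, and is pushed.

*Another order at threshold $\rho'=\rho/\kappa$.* Put
$$\eta=\frac{2\sigma}{b+1},\qquad\Delta=\frac{\sigma-\rho'}{\ell-1},\qquad q_j=\rho'+(j-1)\Delta\quad(1\le j\le\ell).$$
Then $q_\ell=\sigma$, both $\eta$ and $(1-\theta)\sigma$ are $o(\rho')$, and $\Delta=(1+o(1))\rho'/(1+\varepsilon/2)$.

Push the seed. Then repeatedly push a not yet pushed node of some level $j\ge1$ whose density is at least $q_j$, taking $j$ as small as possible. When there is no such node, push the seed once more if it is eligible.

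We check by induction that a node of level $j$ pushes an amount in $[q_j,q_j+2\eta]\subseteq[\rho',2\sigma]$. A push of amount at most $2\sigma$ raises the density of a neighboring tree node by at most $\eta$. A node therefore has density at most $q_j+\eta$ when it first qualifies. While it waits, none of its children is pushed, and its parent is pushed at most once. This proves the bound.

Every non-root tree node is eventually pushed. Indeed, once its children have been pushed, an unpushed node of level $j$ has density at least $\theta q_{j+1}\ge q_j$.

The final densities are all below $\rho'$:

- at levels $1\le j<\ell$, they are at most $(q_{j+1}+2\eta)+\eta-q_j=\Delta+3\eta$;
- at the leaves, they are at most $2\eta$;
- at the roots, they are at most $b(\rho'+2\eta)/(b+g)$, and $2b\eta\le4\sigma<g\rho'$;
- at the seed, sinks and pendant nodes, they are below $\rho'$ by construction.

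Hence this run is complete, and it pushes no root. ∎

### B.4 Proof of Theorem 9

We may assume $K\ne V$. Then $M_{K,K}$ is invertible with a non-negative inverse, and (2) forces $s\in K$. Let $f=M_{K,K}^{-1}e_s$ and $f'=M_{K,K}^{-1}d_K$, both extended by zero outside $K$.

By (2), $\hat y(\rho_\pm)=f-\rho_\pm f'$. Since $\hat y(\rho_+)\ge0$, it follows that
$$\hat y(\rho_-)\ge(1-\rho_-/\rho_+)f.$$
As long as only nodes of $K$ have been pushed, $\nu\ge0$ implies $y\le f$. For $v\notin K$, (2) then gives
$$r_v\le\beta(Af)_v\le\frac{\beta(A\hat y(\rho_-))_v}{1-\rho_-/\rho_+}\le\frac{d_v}{1/\rho_--1/\rho_+}<\rho d_v .$$
So no node outside $K$ ever becomes eligible. The last assertion follows from (3). ∎

### B.5 Proof of Theorem 10

Let $\rho'=\rho/(15\sqrt{\log(e/\rho)})$, and suppose that $h_t(v)\ge\rho$ but $v\notin S(\rho')$. If $t=0$, then $v=s$ and $1\ge\rho d_s$, which contradicts (2) at $\rho'$. So $t>0$.

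Write $\hat y=\hat y(\rho')$. By (2), $D^{-1}e_s\le\rho'\mathbf 1+(I-P)\hat y$. Apply the stochastic matrix $p_\tau$, evaluate at $v$, and integrate over $\tau$. Since $\hat y_v=0$,
$$\int_0^{2t}h_\tau(v)\,d\tau\le2t\rho'+\hat y_v-(p_{2t}\hat y)_v\le2t\rho' .$$
On the other hand, let $\varepsilon_0=1/(6\sqrt{\log(e/\rho)})$. Pair the times $(1\pm\varepsilon)t$, and use the arithmetic-geometric mean inequality and Lemma 13. This gives
$$\frac1{2t}\int_0^{2t}h_\tau(v)\,d\tau\ge\int_0^{\varepsilon_0}\rho^{1+32\varepsilon^2}d\varepsilon\ge e^{-8/9}\varepsilon_0\rho>\rho',$$
a contradiction.

For the lower bound, take $G(2,\ell,1,1)$ with root $v$. By Lemma 12, $v\notin S(\rho_*)$ for $\rho_*=2^{-\ell}/(\ell+1)$.

Start the continuous-time walk at $v$. Until it reaches a leaf or the sink of the root, its level is a rate-one walk on $\mathbb Z$ that increases with probability $2/3$. Such a walk avoids $-1$ forever with probability $1/2$. Its hitting time of $\ell$ has mean $3\ell$ and variance $O(\ell)$.

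By Chebyshev's inequality, with probability at least $1/4$ the walk reaches a leaf at a time within $O(\sqrt\ell)$ of $3\ell$. With constant probability it then jumps to $s$ within unit time and stays there for unit time. So the integral of $p_t(v,s)$ over an interval of length $O(\sqrt\ell)$ is bounded below by a positive constant.

Since $d_s=2^\ell$, some $t$ has $h_t(v)\ge\rho:=c_02^{-\ell}/\sqrt\ell$, for an absolute constant $c_0>0$. Finally, $\rho/\rho_*\ge c_0\sqrt\ell=\Omega(\sqrt{\log(e/\rho)})$. ∎

## Appendix C. Proofs of lemmas

### C.1 Proof of Lemma 2

Suppose that $\hat y-y$ has a positive maximum at $u$. Then $u\in S(\rho)$, so $(M(\hat y-y))_u\le0$ by (2). This is possible only if $\beta=1$ and every neighbor of $u$ is also a maximizer. By connectivity, $\hat y$ is then positive everywhere. Summing (2) gives $\rho\operatorname{Vol}(V)=1$, a contradiction. ∎

### C.2 Proof of Lemma 4

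At all times, $e_s-My\ge r\ge0$. For $u\in\operatorname{supp}y$, let $k_u$ be the time of its last push, $a_u$ the amount, and $r_u^*\ge\rho d_u$ its residual just before. From then on $u$ only receives mass, so
$$\nu_u\ge(r_u^*-d_ua_u)+\beta\sum_{w\sim u:\ k_w\ge k_u}a_w .$$
For a node that is never pushed, set $k_u=-\infty$ and $a_u=r_u^*=0$, and the same inequality holds.

For pushed $u$, the first term is at least $(1-\omega)\rho d_u$, which proves part 1. It is also at least $d_u(\rho-a_u)_+$, which we divide equally among the edges at $u$.

Take $uw\in E'$ with $k_w\ge k_u$. Assign to this edge the mass $(\rho-a_w)_+$ at $w$ and the mass $\beta a_w$ at $u$. No mass is assigned twice, and each edge receives at least $\beta\rho$ in total at its endpoints. This proves part 2.

The same run can be viewed as one with $\beta=1$ that discards $(1-\beta)Aa$ after each push. In that view $\mathbf 1^\top\nu=1$, so part 2 with $\varphi=\mathbf 1$ gives part 3. ∎

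### C.3 Proof of Lemma 11

Write $\hat y=\hat y(\rho')$. The support inclusion holds because $\hat y\ge0$. The off-diagonal entries of $M$ are non-positive, so if $z_u>0$, then
$$\rho'(Mz)_u\le(M(y-\hat y))_u=(e_s-M\hat y)_u-\nu_u\le\rho'd_u-\nu_u .$$
If $v\in R$, the total mass received by $v$ satisfies $(e_s+\beta Ay)_v\ge\rho d_v$. If also $\hat y_v=0$, then (2) gives $(e_s+\beta A\hat y)_v\le\rho'd_v$. Subtracting proves (5). ∎

### C.4 Proof of Lemma 12

Give level $j$ the value $Y_j=\rho_*\sum_{i=1}^j\beta^{-i}$, give the seed the value $1/m+Y_\ell$, and give all other nodes the value zero. Call this vector $Y$. It vanishes at the root, so by Lemma 2 it suffices to check that $e_s-MY\le\rho_*d$.

- At level $j<\ell$, the entry is at most $(b+1)(\beta Y_{j+1}-Y_j)=(b+1)\rho_*$.
- At a leaf, it is at most $\beta/m-(b-1)Y_\ell=(b-1)\rho_*$, because $Y_\ell+\rho_*=\rho_*\beta^{-\ell}T$.
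- At the seed and the pendant nodes, it is at most zero.
- At a sink, it is at most $Y_\ell$, which suffices when the degree of the sink is large.

Large sink degrees also ensure $\rho_*\operatorname{Vol}(V)>1$, as required when $\alpha=0$. ∎

### C.5 Proof of Lemma 13

Let $f=p_t(v,s)$. For $\tau\in[0,t]$ and ordered adjacent pairs $(u,w)$, define
$$\mu_u=\frac{p_\tau(v,u)\,p_{t-\tau}(u,s)}f,\qquad F_{uw}=\frac{p_\tau(v,u)\,P_{uw}\,p_{t-\tau}(w,s)}f,\qquad B_{uw}=\mu_uP_{uw}.$$
These are positive for $0<\tau<t$. The vector $\mu$ moves from $e_v$ to $e_s$, and the Kolmogorov equations give $\dot\mu_u=\sum_w(F_{wu}-F_{uw})$.

Split $F=J+C$, where $C_{uw}=\min(F_{uw},F_{wu})$. For $\lambda\in[1/2,3/2]$, let $F^\lambda=J+\lambda C$. Since $C$ is symmetric, the equation for $\dot\mu$ also holds with $F^\lambda$ in place of $F$. Define
$$\psi(a,b)=a\log\frac ab-a+b=\max_{\xi>0}\{a\log\xi-b(\xi-1)\},\qquad \mathcal I(\lambda)=\int_0^t\sum_{(u,w)}\psi(F^\lambda_{uw},\lambda B_{uw})\,d\tau .$$

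*Step 1: $-\log p_{\lambda t}(v,s)\le\mathcal I(\lambda)$, with equality at $\lambda=1$.* Let $U_u=p_{\lambda(t-\tau)}(u,s)+\zeta$ with $\zeta>0$. Then
$$\frac d{d\tau}\sum_u\mu_u\log U_u=\sum_{(u,w)}\Big[F^\lambda_{uw}\log\frac{U_w}{U_u}-\lambda B_{uw}\Big(\frac{U_w}{U_u}-1\Big)\Big]\le\sum_{(u,w)}\psi(F^\lambda_{uw},\lambda B_{uw}).$$
Integrating and letting $\zeta\to0$ proves the inequality.

For $\lambda=1$ and $\zeta=0$, we have $U_w/U_u=F_{uw}/B_{uw}$, so equality holds on $(0,t)$. The sum $\sum_u\mu_u\log U_u$ starts at $\log f$. It tends to zero as $\tau\to t$, because $\mu\le U/f$ and $U\to e_s$. Hence $\mathcal I(1)=-\log p_t(v,s)$.

By reversibility, exchanging $v$ and $s$ reverses time and replaces $F_{uw}$ by $F_{wu}$. The same identity therefore gives
$$\int_0^t\sum_{(u,w)}\psi(F_{wu},B_{uw})\,d\tau=-\log p_t(s,v).$$

*Step 2: a bound on second differences.* For each pair, direct differentiation gives
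$$\frac{\partial^2}{\partial\lambda^2}\psi(J+\lambda C,\lambda B)=\frac{J^2}{\lambda^2(J+\lambda C)}\le\frac{8J^2}F .$$
At most one orientation of an edge has $J\ne0$, and for it $J_{uw}^2/F_{uw}\le4(\sqrt{F_{uw}}-\sqrt{F_{wu}})^2$. Using $\psi(a,b)\ge(\sqrt a-\sqrt b)^2$, we obtain
$$\sum_{(u,w)}\frac{J_{uw}^2}{F_{uw}}\le2\sum_{(u,w)}\big(\sqrt{F_{uw}}-\sqrt{F_{wu}}\big)^2\le4\sum_{(u,w)}\big[\psi(F_{uw},B_{uw})+\psi(F_{wu},B_{uw})\big].$$
Integrating over $\tau$ and using Step 1,
$$\mathcal I(1+\varepsilon)+\mathcal I(1-\varepsilon)-2\mathcal I(1)\le32\varepsilon^2\log\frac1{p_t(v,s)\,p_t(s,v)}\le64\varepsilon^2\log\frac1{h_t(v)} .$$
By Step 1 again, $p_{(1+\varepsilon)t}(v,s)\,p_{(1-\varepsilon)t}(v,s)\ge f^2h_t(v)^{64\varepsilon^2}$. Dividing by $d_s^2$ completes the proof. ∎

## References

R. Andersen, F. Chung and K. Lang. Local graph partitioning using PageRank vectors. *FOCS*, 2006.

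R. Andersen, F. Chung and K. Lang. Using PageRank to locally partition a graph. *Internet Mathematics*, 2007.

P. Berkhin. Bookmark-coloring algorithm for personalized PageRank computing. *Internet Mathematics*, 2006.

F. Chung. The heat kernel as the pagerank of a graph. *PNAS*, 2007.

G. Conforti and L. Tamanini. A formula for the time derivative of the entropic cost and applications. *Journal of Functional Analysis*, 2021.

G. Cui, Z. Wei and M. Yang. Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.

A. Fey, L. Levine and Y. Peres. Growth rates and explosions in sandpiles. *Journal of Statistical Physics*, 2010.

A. Fey and H. Liu. Limiting shapes for a non-abelian sandpile growth model and related cellular automata. *Journal of Cellular Automata*, 2011.

K. Fountoulakis, F. Roosta-Khorasani, J. Shun, X. Cheng and M. W. Mahoney. Variational perspective on local graph clustering. *Mathematical Programming*, 2019.

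K. Fountoulakis, D. Wang and S. Yang. $p$-Norm flow diffusion for local graph clustering. *ICML*, 2020.

T. R. Gingrich, J. M. Horowitz, N. Perunov and J. L. England. Dissipation bounds all steady-state current fluctuations. *Physical Review Letters*, 2016.

D. F. Gleich and M. W. Mahoney. Anti-differentiating approximation algorithms: a case study with min-cuts, spectral, and flow. *ICML*, 2014.

W. Ha, K. Fountoulakis and M. W. Mahoney. Statistical guarantees for local graph clustering. *JMLR*, 2021. arXiv:1906.04863.

K. Kloster and D. F. Gleich. Heat kernel based community detection. *KDD*, 2014.

L. Levine and Y. Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Analysis*, 2009.

R.-H. Li, Q. Xu, Y. Yang and J. Zhou. Nearly optimal personalized PageRank computation. arXiv:2610.06959, 2026.

J. Moser. On Harnack's theorem for elliptic differential equations. *Communications on Pure and Applied Mathematics*, 1961.

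D. A. Spielman and S.-H. Teng. A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. *SIAM Journal on Computing*, 2013.
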